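# SHARP RISK BOUNDS FOR BAYESIAN SOLUTION ESTIMATORS IN CONVEX STOCHASTIC OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** A stochastic program with unknown distribution parameters can be solved by inserting their posterior mean (the *separate* scheme) or by optimizing under the posterior predictive distribution (the *joint* scheme). Davarnia, Kocuk and Cornuéjols bounded the risk difference between these schemes for unconstrained piecewise linear programs, with explicit bounds for two conjugate pairs. We treat every program whose objective is jointly concave and Lipschitz in the random vector, with any convex feasible set and any number $T$ of observations. Our results are as follows. (i) In a location model whose density has a suitably $\kappa$-Hölder square root, the risk difference is $O(T^{-1-\kappa})$, uniformly over all such programs and all priors. (ii) This exponent is optimal for every $\kappa\in(0,1]$. For univariate noise with finite Fisher information and fourth moment, the uniform rate is $T^{-2}$ if and only if the square root of the density is Lipschitz. (iii) For normal likelihoods and priors, we obtain in every dimension a bound that is attained exactly. (iv) For sums of piecewise linear functions, we compute the exact worst case for both conjugate pairs. For the normal median problem with $n$ points, this reduces the earlier bound by a factor of at least $70\sqrt{n-1}$.

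**Key words.** Stochastic optimization, Bayes risk, Plug-in estimator, Two-stage program, Piecewise linear function

**AMS subject classifications.** 90C15, 62C10, 90C31

## 1. Introduction

This paper concerns stochastic programs of the form

$$\max_{y\in\mathcal Y}\ \mathbb E_{x|\theta}[f(x,y)]. \tag{1}$$

Here $x\in\mathbb R^n$ is random, $\theta$ is the parameter of its distribution, and the decision $y$ is restricted to $\mathcal Y\subseteq\mathbb R^m$. The parameter is unknown and has a prior distribution, and $T\ge1$ independent observations of $x$ are available. One can replace $\theta$ by its posterior mean and solve (1). One can also optimize under the posterior predictive distribution, which minimizes the Bayes risk but may be harder. How much can the first method lose?

Davarnia, Kocuk and Cornuéjols [6] posed this question and named the methods Separate-EO and Joint-EO. They showed that the loss is unbounded for general programs. Their bounds under the objective-value loss [6, Propositions 4.4, 4.5, 4.7, 4.11, 4.13 and 4.14] concern one observation and unconstrained sums of piecewise linear functions. Each multiplies a slope by a distance between solutions. Explicit forms are given for the normal–normal and exponential–gamma pairs. We use the numbering of the preprint version of [6].

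Several lines of work study the interaction of estimation and optimization. Operational statistics were introduced in [11], admissibility of solution estimators is studied in [2], and asymptotic regret distributions are compared in [8]. Corrections to plug-in decisions are analyzed in [1] and, in a normal Bayesian model, in [9]. Local quadratic expansions for the regret of an approximate posterior appear in [13]. Such expansions suggest a risk difference of order $T^{-2}$ for a fixed smooth problem with a nondegenerate optimum. Their constants depend on the curvature of that problem.

Stability theory gives bounds that do not involve curvature; see [14], and [12] for recent developments. These bounds are linear in a probability metric. Even though matching means makes smoothed distributions close [5], they yield only the order $T^{-1}$ in the normal model. The usual route to a quadratic bound is strong convexity of the expected objective [15], which again has problem-dependent constants.

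Our main result, Proposition 3.1, gives the order $T^{-2}$ with a constant that depends on the program only through its Lipschitz constant and does not depend on the prior. The objective may be nonsmooth, its maximizer need not be unique, and the noise may be multimodal or heavy-tailed. For rougher noise the same result gives the optimal slower rate. To our knowledge, neither these uniform bounds nor the exact worst cases below were known.

Section 2 defines the risk and states an optimality inequality. Section 3 treats general concave programs and shows that the results are sharp. Section 4 returns to the piecewise linear programs of [6], and Section 5 concludes.

## 2. Loss Function and Risk

Write $\bar x=(\bar x^1,\dots,\bar x^T)$ for the data and $\hat\theta=\mathbb E_{\theta|\bar x}[\theta]$ for the posterior mean. The two solution estimators are

$$\hat y^S\in\operatorname*{argmax}_{y\in\mathcal Y}\mathbb E_{x|\hat\theta}[f(x,y)],\qquad \hat y^J\in\operatorname*{argmax}_{y\in\mathcal Y}\mathbb E_{x|\bar x}[f(x,y)].$$

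We call the two distributions of $x$ the *plug-in* and the *predictive* distribution. We assume that the maximizers exist and are selected measurably. Ties may be broken in any way.

As in [6], the loss of a decision is its optimality gap in (1) under the true $\theta$. The risk $\mathcal R$ averages this loss over $\theta$ and $\bar x$. Define

$$\mathcal G(\bar x)=\sup_{y\in\mathcal Y}\mathbb E_{x|\bar x}\big[f(x,y)-f(x,\hat y^S)\big],\qquad \Delta_T=\mathbb E_{\bar x}[\mathcal G(\bar x)].$$

Conditioning on $\bar x$ gives $\mathcal R(\hat y^S)=\mathcal R(\hat y^J)+\Delta_T$. Thus $\Delta_T$ is the risk difference studied in [6].

**Definition 2.1.** Program (1) is *$L$-concave* if $\mathcal Y$ is convex, $f:\mathbb R^n\times\mathcal Y\to\mathbb R$ is jointly concave, and $f(\cdot,y)$ is $L$-Lipschitz in the Euclidean norm for every $y\in\mathcal Y$.

This class contains the piecewise linear programs of [6]. It also contains two-stage linear programs with random right-hand side and complete, dual feasible recourse [3]. For these, $L$ is the largest norm of a dual feasible point of the second stage.

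For a convex function $\varphi$ that is differentiable at $x$, let

$$D_\varphi(x',x)=\varphi(x')-\varphi(x)-\nabla\varphi(x)^\top(x'-x)$$

be its Bregman divergence. We use the following form of the first-order optimality condition.

**PROPOSITION 2.2.** *Consider an $L$-concave program and fix $\bar x$. Let $X$ have the plug-in distribution, assumed to have a density and a finite mean. For $y\in\mathcal Y$, put $\varphi=-f(\cdot,\hat y^S)$ and $\psi=-f(\cdot,y)$. Then every integrable random vector $X'$ on the same probability space satisfies*

$$\mathbb E[\varphi(X')-\psi(X')]\le\mathbb E[D_\varphi(X',X)]. \tag{2}$$

The right-hand side is a transport cost of the type studied in [4]. Appendix A contains the proofs of the propositions in this section and the next.

## 3. General Problem Structures

### 3.1. Arbitrary priors

In a *location model*, $x=\theta+\varepsilon$, where the noise $\varepsilon$ is independent of $\theta$ and has a continuous density $g$. We assume that $M^4:=\mathbb E\|\varepsilon-\mathbb E\varepsilon\|^4$ is finite. The posterior mean then exists for every prior, because $\theta$ differs from $\bar x^1$ by an integrable vector.

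For $\kappa\in(0,1]$ and a unit vector $e$, define

$$K_\kappa(x,e)=\sup_{t\ne t'}\frac{|\sqrt g(x+te)-\sqrt g(x+t'e)|}{|t-t'|^\kappa},\qquad \Lambda_\kappa(g)=\sup_{\|e\|=1}\int_{e^\perp}K_\kappa(x,e)^2\,dx.$$

When $n=1$, $\Lambda_\kappa(g)$ is the square of the $\kappa$-Hölder constant of $\sqrt g$.

**PROPOSITION 3.1.** *Consider an $L$-concave program, a location model with $\Lambda_\kappa(g)<\infty$, and any prior. Then, almost surely,*

$$\mathcal G(\bar x)\le 36\,L\,\Lambda_\kappa(g)\ \mathbb E_{\theta|\bar x}\|\theta-\hat\theta\|^{2+2\kappa}. \tag{3}$$

*Consequently, for every $T\ge1$,*

$$\Delta_T\le 36\,L\,\Lambda_\kappa(g)\left(\frac{3M^2}{T}\right)^{1+\kappa}. \tag{4}$$

*Remark 3.2.* If $g$ is normal and the smallest eigenvalue of its covariance is $\sigma_0^2$, conditioning on lines gives $\Lambda_1(g)=1/(2\mathrm e\sqrt{2\pi}\,\sigma_0^3)$. By the triangle inequality in $L^2$, the value of $\Lambda_\kappa$ for a mixture is at most the average of its values for the components. The rate $T^{-2}$ therefore holds for finite normal mixtures, for Student noise with more than four degrees of freedom, and for any distribution with a fourth moment convolved with a nondegenerate normal one.

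If $g$ has a finite Fisher information matrix $\mathcal I$, the Cauchy–Schwarz inequality on each line gives $\Lambda_{1/2}(g)\le\lambda_{\max}(\mathcal I)/4$. Every such location model satisfies $\Delta_T=O(T^{-3/2})$.

### 3.2. Sharpness of the assumptions

In one dimension, the condition used for the rate $T^{-2}$ is also necessary. Our lower bounds use two-point priors, following Le Cam [10].

**PROPOSITION 3.3.** *Consider a location model with $n=1$, with $\sqrt g$ locally absolutely continuous and $\mathcal I=4\int((\sqrt g)')^2<\infty$. Let $\Delta_T^*$ be the supremum of $\Delta_T$ over all priors and all $1$-concave programs. Then*

$$\frac{\Lambda_1(g)}{28\,\mathcal I^2}\le\liminf_{T\to\infty}T^2\Delta_T^*\le\sup_{T\ge1}T^2\Delta_T^*\le324\,M^4\Lambda_1(g).$$

*In particular, $\Delta_T^*=O(T^{-2})$ if and only if $\sqrt g$ is Lipschitz.*

Newsvendor problems suffice for the lower bound. Let $G$ be the cdf of $\varepsilon$, choose $z$ with $g(z)>0$, and let

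$$f(x,y)=-|x-y|+(2G(z)-1)y,\qquad\mathcal Y=\mathbb R. \tag{5}$$

Then $\hat y^S=\hat\theta+z$. Put $\xi=\theta-\hat\theta$ and $H(v)=\mathbb E[G(v-\xi)\mid\bar x]$. Differentiating the predictive objective in $y$ shows that

$$\mathcal G(\bar x)=2\sup_b\int_z^b\big(G(z)-H(v)\big)\,dv. \tag{6}$$

The first example below shows that the exponent in (4) is optimal for every $\kappa$. The second shows that concavity in each argument separately is not enough.

*Example 3.4.* Let $g_0$ be the standard normal density, $h=1/(2\sqrt T)$ and $A=h^\kappa/2$. Define

$$g(x)=g_0(x)\big(1+A\sin(2\pi x/h)\big).$$

Since $A\le1/2$ and $A\min\{2,2\pi t/h\}\le\pi t^\kappa$ for $t\ge0$, both $\Lambda_\kappa(g)$ and $M$ are bounded by absolute constants. Take the uniform prior on $\{-h/2,h/2\}$ and program (5) with $z=0$.

By periodicity, the posterior log-odds equal $\ell=h\sum_t\bar x^t$. We have $\mathbb E\varepsilon^2=1$ and $0\le\mathbb E\varepsilon=A(2\pi/h)\mathrm e^{-2\pi^2/h^2}\le h/2$. Hence $\mathbb E\ell^2\le h^2T+h^4T^2=5/16$. With probability at least $1/2$, therefore, $|\ell|\le1$ and the posterior weight $\rho$ of $h/2$ lies in $[1/4,3/4]$.

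For $|v|\le h$,

$$G(v)-G(0)=g_0(0)\Big[v+\frac{Ah}{2\pi}\big(1-\cos(2\pi v/h)\big)\Big]+O(h^3).$$

The error $\xi$ has posterior mean zero and takes the values $(1-\rho)h$ and $-\rho h$. On the event above, $\cos(2\pi\xi/h)=\cos(2\pi\rho)\le0$, so

$$H(0)-G(0)\ge \frac{g_0(0)}{4\pi}h^{1+\kappa}-O(h^3).$$

The density of $H$ is at most one, so (6) gives $\mathcal G\ge(H(0)-G(0))^2$. Thus $\Delta_T\ge cT^{-1-\kappa}$ for an absolute constant $c>0$ and all large $T$. ■

*Example 3.5.* Let $x\sim N(\theta,1)$ and $\theta\sim N(0,1)$. The predictive variance is $s^2=1+1/(T+1)$. For $y=(u,v)\in[0,1]\times\mathbb R$, let

$$f(x,y)=\frac{1+s}{\sqrt{2\pi}}\,u-|ux-v|.$$

This function is concave in $x$, concave in $y$, and $1$-Lipschitz in $x$. Under $N(\hat\theta,t^2)$, the best $v$ is $u\hat\theta$, with value $u(1+s-2t)/\sqrt{2\pi}$. The separate scheme chooses $u=1$ and the joint scheme chooses $u=0$. Hence $\Delta_T=(s-1)/\sqrt{2\pi}$, which has order $T^{-1}$. ■

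### 3.3. The exact worst case in the normal model

Let $R$ be the norm of a standard normal vector in $\mathbb R^n$. For $s>1$, define

$$\gamma_n(s)=\max_{r\ge0}\ \mathbb E\big[(sR-r)_+\mathbf 1\{R\le r\}\big]. \tag{7}$$

The expectation is continuous in $r$, positive for $r>0$, and tends to zero at both ends of $(0,\infty)$. So the maximum is attained at some $r^*>0$.

**PROPOSITION 3.6.** *Let $x\sim N(\theta,\Sigma)$ with $\Sigma\succ0$, and let the prior be a nondegenerate normal distribution. Denote the posterior covariance by $\Xi$, and put*

$$\sigma^2=\lambda_{\max}(\Sigma),\qquad s^2=1+\lambda_{\max}(\Sigma^{-1/2}\Xi\Sigma^{-1/2})\le1+1/T.$$

*(i) Every $L$-concave program satisfies $\Delta_T\le L\sigma\gamma_n(s)$.*

*(ii) If $\Sigma$ and the prior covariance are multiples of the identity, equality holds for*

$$f(x,(u,v))=-L\big[(\|x-u\|-v)_++\mathbb P(R>r^*)\,v\big],\qquad\mathcal Y=\mathbb R^n\times\mathbb R.$$

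*(iii) With $\zeta=\sqrt n\,(s-1)$, we have $\frac1{22}\min\{\zeta,\zeta^2\}\le\gamma_n(s)\le\min\{\zeta,\zeta^2\}$. Moreover, $\gamma_1(s)\le 2(s-1)^2/(\mathrm e\sqrt{2\pi})$.*

The function $\gamma_n$ is continuous and nondecreasing. For $\Sigma=\sigma^2I$, the supremum of $\Delta_T$ over all $L$-concave programs and normal priors is therefore exactly $L\sigma\gamma_n(\sqrt{1+1/T})$. Up to absolute constants, this equals $L\sigma\min\{\sqrt n/T,\ n/T^2\}$.

## 4. Piecewise Linear Structures

We now consider objectives

$$f(x,y)=f_0(y)-\sum_{i=1}^n w_i\,(x_i-c_i^\top y)_+, \tag{8}$$

where $w_i>0$, $c_i\in\mathbb R^m$, and $f_0$ is concave on a convex set $\mathcal Y$. Terms that depend only on $x$ do not affect $\Delta_T$. Up to such terms, problem (19) of [6] is the case $\mathcal Y=\mathbb R$, $c_i=1$ and $f_0$ affine, with $w_i=\bar a_i-\tilde a_i$ in their notation. The median problem has $w_i=2$.

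Let $G_i$ and $H_i$ be the plug-in and predictive cdfs of $x_i$. Assume that both have finite means and that $G_i$ is continuous. Define

$$N_i(z)=\sup_b\int_z^b\big(G_i(z)-H_i(v)\big)\,dv.$$

This is the predictive optimality gap of the decision $v=z$ for the objective $-(x_i-v)_+-(1-G_i(z))v$. That decision is optimal under $G_i$.

**PROPOSITION 4.1.** *Every program (8) satisfies $\mathcal G(\bar x)\le\sum_iw_iN_i(c_i^\top\hat y^S)$. Equality holds if $\mathcal Y=\mathbb R^n$, $c_i^\top y=y_i$ and $f_0(y)=-\sum_iw_i(1-p_i)y_i$ with $p_i\in(0,1)$.*

*Proof.* Fix $y\in\mathcal Y$, and put $z_i=c_i^\top\hat y^S$ and $b_i=c_i^\top y$. The plug-in objective has a nonpositive directional derivative at $\hat y^S$ toward $y$. Since $f_0$ is concave, this implies

$$f_0(y)-f_0(\hat y^S)+\sum_iw_i(1-G_i(z_i))(b_i-z_i)\le0.$$

The predictive gain from replacing $\hat y^S$ by $y$ is

$$f_0(y)-f_0(\hat y^S)+\sum_iw_i\int_{z_i}^{b_i}(1-H_i(v))\,dv\le\sum_iw_i\int_{z_i}^{b_i}(G_i(z_i)-H_i(v))\,dv,$$

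where the inequality follows from the previous display. In the stated special case, $G_i(z_i)=p_i$, both displays are equalities, and the $b_i$ can be chosen freely. ∎

### 4.1. Location Likelihood with Arbitrary Prior

For objectives (8), only the marginals of the noise matter, and the bound is additive over coordinates.

**COROLLARY 4.2.** *Consider a program (8) in a location model. Let $g_i$ be the density of $\varepsilon_i$, and let $M_i^4$ be its fourth central moment. For every prior and any dependence between coordinates,*

$$\Delta_T\le18\sum_iw_i\Lambda_\kappa(g_i)\left(\frac{3M_i^2}{T}\right)^{1+\kappa}.$$

*Proof.* Adding $x_i/2$ to the objective that defines $N_i(z)$ makes it $\frac12$-concave and leaves the gap unchanged. The proof of (3) uses only that $\theta-\hat\theta$ has conditional mean zero and is conditionally independent of the new noise. It therefore applies to coordinate $i$ and gives

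$$N_i(z)\le18\,\Lambda_\kappa(g_i)\,\mathbb E_{\theta|\bar x}|\theta_i-\hat\theta_i|^{2+2\kappa}\qquad\text{for all }z.$$

The result follows from Proposition 4.1 and the moment bound (13) in Appendix A, applied to coordinate $i$. ∎

### 4.2. Normal Likelihood with Normal Prior

**PROPOSITION 4.3.** *In the model of Proposition 3.6, let $\sigma_i^2=\Sigma_{ii}$, let $\delta_i^2$ be the prior variance of $\theta_i$, and let $s_i^2\sigma_i^2$ be the predictive variance of $x_i$. Over all programs (8) with given weights,*

$$\max\Delta_T=\frac12\sum_iw_i\sigma_i\gamma_1(s_i)\le\frac1{4\mathrm e\sqrt{2\pi}}\sum_iw_i\sigma_i\left(\frac{\delta_i^2}{\sigma_i^2+T\delta_i^2}\right)^2. \tag{9}$$

*Proof.* Let $Z$ be standard normal and $r\ge0$. Then

$$N_i(\hat\theta_i\pm\sigma_ir)=\sigma_i\int_r^{s_ir}\mathbb P(v/s_i<Z\le r)\,dv=\frac{\sigma_i}2\,\mathbb E\big[(s_i|Z|-r)_+\mathbf 1\{|Z|\le r\}\big].$$

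The maximum over $r$ is $\sigma_i\gamma_1(s_i)/2$. It is attained at a quantile level $p_i$ that does not depend on the data, so the two parts of Proposition 4.1 give the equality.

The posterior variance of $\theta_i$ is at most the one obtained from coordinate $i$ alone. Thus $2(s_i-1)\le s_i^2-1\le\delta_i^2/(\sigma_i^2+T\delta_i^2)$, and Proposition 3.6(iii) gives the inequality. ∎

To compare with [6], consider the median problem with $T=1$, prior means $\mu_i^0$, and $d_i=\delta_i^2/\sqrt{\sigma_i^2+\delta_i^2}$. Their Proposition 4.13 states that

$$\Delta_1\le n\big(\max_i\mu_i^0-\min_i\mu_i^0\big)+2\sqrt{n(n-1)}\,\|d\|.$$

Since $\sigma_i\delta_i^2/(\sigma_i^2+\delta_i^2)^{3/2}\le2/(3\sqrt3)$, inequality (9) gives $\Delta_1\le\sqrt n\,\|d\|/35$. For $n\ge2$ and all parameter values, this is smaller by a factor of at least $70\sqrt{n-1}$. It also does not depend on the prior means.

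### 4.3. Exponential Likelihood with Gamma Prior

For $a>1$, define

$$\eta(a)=\max_{u\ge0}\int_u^\infty\big[(1+v/a)^{-a}-\mathrm e^{-u}\big]_+\,dv.$$

As in (7), the maximum is attained at a positive $u$.

**PROPOSITION 4.4.** *Let $x_i\sim\mathrm{Exp}(\lambda_i)$ and $\lambda_i\sim\mathrm{Gamma}(\alpha_i,\beta_i)$, with shape $\alpha_i>1$ and rate $\beta_i$, independently across $i$. Over all programs (8) with given weights,*

$$\max\Delta_T=\sum_iw_i\,\frac{\beta_i(\alpha_i+T-1)}{(\alpha_i-1)(\alpha_i+T)}\ \eta(\alpha_i+T).$$

*For $a>3$ we have $\eta(a)\le32\mathrm e^{-4}a^2/(a-3)^4$, and $a^2\eta(a)\to32\mathrm e^{-4}$ as $a\to\infty$.*

*Proof.* Put $a=\alpha_i+T$ and $m_i=(\beta_i+\sum_t\bar x_i^t)/a$. For $v\ge0$,

$$1-G_i(m_iv)=\mathrm e^{-v}\le(1+v/a)^{-a}=1-H_i(m_iv).$$

Hence $N_i(z)=0$ for $z\le0$, and $N_i(m_iu)$ is $m_i$ times the integral defining $\eta(a)$. The maximizing level $p_i=1-\mathrm e^{-u}$ does not depend on the data. The equality follows from Proposition 4.1 and $\mathbb E\bar x_i^t=\beta_i/(\alpha_i-1)$.

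Next, let $\tau(v)=a(\mathrm e^{v/a}-1)$ and write $u=\tau(t)$. By Fubini's theorem, the integral defining $\eta(a)$ equals

$$\int_t^u(\tau(v)-\tau(t))\mathrm e^{-v}dv=\mathrm e^{-t(1-1/a)}\int_0^{u-t}\tau(v)\mathrm e^{-v}dv\le\frac{t^4\mathrm e^{-t(1-3/a)}}{8a^2}.$$

The inequality uses $\tau(v)\mathrm e^{-v}\le v$ and $u-t\le t^2\mathrm e^{t/a}/(2a)$. Maximizing over $t$ gives the upper bound. At $t=4$, the middle expression is asymptotic to $32\mathrm e^{-4}/a^2$, which gives the limit. ∎

With identical hyperparameters, this worst case grows linearly in $n$. The bound of [6, Proposition 4.14] grows as $n^{3/2}$. Table 1 collects the results.

| Programs | Likelihood | Prior | Worst-case risk difference | Result |
|---|---|---|---|---|
| $L$-concave | Location | Any | $O(T^{-1-\kappa})$, optimal exponent | Proposition 3.1 |
| $L$-concave | Isotropic normal | Normal | Exact | Proposition 3.6 |
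| Form (8) | Location | Any | $O(T^{-1-\kappa})$, additive over coordinates | Corollary 4.2 |
| Form (8) | Normal | Normal | Exact | Proposition 4.3 |
| Form (8) | Exponential | Gamma | Exact | Proposition 4.4 |

TABLE 1. *Bounds on the risk difference between the separate and joint schemes.*

## 5. Conclusion

Joint concavity limits the cost of separating estimation from optimization, without any curvature assumption on the objective. In location models, the uniform rate over priors is controlled by the smoothness of the square root of the noise density. In the conjugate models considered here, the worst case reduces to one-variable maximizations.

We do not claim that the constants in (4), or its dependence on $n$ through $M$, are optimal. Discrete likelihoods, the geometric programs of [6], and the loss based on distances between solutions are outside the scope of these results.

## Appendix A. Proofs

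*Proof of Proposition 2.2.* Let $V=X'-X$ and $t>0$. The point $y_t=(\hat y^S+ty)/(1+t)$ is feasible, and $X=\big((X-tV)+tX'\big)/(1+t)$. Therefore

$$(1+t)\,\mathbb E\varphi(X)\le-(1+t)\,\mathbb Ef(X,y_t)\le\mathbb E\varphi(X-tV)+t\,\mathbb E\psi(X'),$$

where the first inequality is the optimality of $\hat y^S$ and the second is joint concavity. Rearranging gives

$$\mathbb E\psi(X')\ge\mathbb E\varphi(X)+\mathbb E\,\frac{\varphi(X)-\varphi(X-tV)}t.$$

The quotient is bounded in absolute value by $L\|V\|$. Since $X$ has a density, $\varphi$ is almost surely differentiable at $X$, and the quotient tends to $\nabla\varphi(X)^\top V$ as $t\downarrow0$. Dominated convergence gives (2). ∎

The proof of Proposition 3.1 rests on a one-dimensional lemma. We decompose convex functions into hinge functions, a classical device that also underlies the mixture representations in [7]. We then pair the hinges of two functions at equal slopes.

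**LEMMA A.1.** *Let $h>0$. Let $g:\mathbb R\to[0,\infty)$ be continuous and integrable, with $|\sqrt g(x)-\sqrt g(x')|\le\omega$ whenever $|x-x'|\le h$. Let $\varphi,\psi:\mathbb R\to\mathbb R$ be convex and $L$-Lipschitz, and define, almost everywhere,*

$$F(x)=\sup_{t\in\mathbb R}\big[\psi(x)-\psi(x+t)+t\varphi'(x)\big]\in[0,\infty].$$

*Then, with the convention $0\cdot\infty=0$,*

$$\int\big[D_\varphi(x+h,x)-D_\psi(x+h,x)\big]g(x)\,dx\le\int F(x)g(x)\,dx+36Lh^2\omega^2.$$

*Proof.* Use right derivatives. For $\tau\in(-L,L)$, define

$$a_\tau=\inf\{x:\varphi'(x)>\tau\},\qquad b_\tau=\inf\{x:\psi'(x)>\tau\},$$

with values in $[-\infty,\infty]$. For almost every $x$ we have $\varphi'(x)=-L+\int_{-L}^L\mathbf 1\{a_\tau<x\}\,d\tau$, and similarly for $\psi$. Put

$$q(a)=\int_{a-h}^a(x+h-a)g(x)\,dx,\qquad J(a,b)=\int_{\min(a,b)}^{\max(a,b)}|x-b|\,g(x)\,dx,$$

and $q(\pm\infty)=0$. Since $D_\varphi(x+h,x)=\int_x^{x+h}(\varphi'(z)-\varphi'(x))\,dz$, Tonelli's theorem gives

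$$\int D_\varphi(x+h,x)g(x)\,dx=\int_{-L}^Lq(a_\tau)\,d\tau.$$

The same identity holds for $\psi$ and $b_\tau$.

Because $\psi'$ is nondecreasing,

$$F(x)=\int_x^\infty(\varphi'(x)-\psi'(z))_+\,dz+\int_{-\infty}^x(\psi'(z)-\varphi'(x))_+\,dz,$$

where at most one of the two integrals is nonzero. For almost every $x$, they equal

$$\int_{-L}^L(b_\tau-x)\mathbf 1\{a_\tau<x<b_\tau\}\,d\tau\quad\text{and}\quad\int_{-L}^L(x-b_\tau)\mathbf 1\{b_\tau<x<a_\tau\}\,d\tau,$$

respectively. Hence $\int Fg=\int_{-L}^LJ(a_\tau,b_\tau)\,d\tau$. It now suffices to prove that, for all $a,b\in[-\infty,\infty]$,

$$q(a)-q(b)\le J(a,b)+18h^2\omega^2. \tag{10}$$

This is immediate if $a$ is infinite. Otherwise, put $r=\sqrt g(a)$ and $t=|b-a|$, and note that $q(a)\le(r+\omega)^2h^2/2$.

*Case 1: $r\le5\omega$.* Then $q(a)\le18h^2\omega^2$.

*Case 2: $r>5\omega$ and $2h\le t\le\infty$.* Restricting the integral $J$ to points within distance $h$ of $a$ gives

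$$J(a,b)\ge\tfrac32(r-\omega)^2h^2\ge\tfrac12(r+\omega)^2h^2\ge q(a).$$

*Case 3: $r>5\omega$ and $t<2h$.* Between $a$ and $b$ we have $|\sqrt g-r|\le2\omega$. Thus $J(a,b)\ge9r^2t^2/50$, and on this interval

$$|q'(x)|=\Big|\int_0^h(g(x)-g(x-v))\,dv\Big|\le h\omega\big(2\sqrt g(x)+\omega\big)\le3rh\omega.$$

It follows that

$$q(a)-q(b)-J(a,b)\le3rh\omega t-\tfrac9{50}r^2t^2\le\tfrac{25}2h^2\omega^2.$$

This proves (10). Integrating over $\tau$ proves the lemma. ∎

*Proof of Proposition 3.1.* Fix $\bar x$ and translate $x$ by $\hat\theta$. The plug-in vector $X$ then has density $g$. The predictive distribution is that of $X+\xi$, where $\xi=\theta-\hat\theta$ is independent of $X$ and has mean zero. Fix $y\in\mathcal Y$, take $\varphi,\psi$ as in Proposition 2.2, and put $u=\psi-\varphi$.

For a unit vector $e$, let

$$F_e(x)=\sup_{t\in\mathbb R}\big[\psi(x)-\psi(x+te)+t\,\nabla\varphi(x)^\top e\big].$$

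Enumerate the rationals starting with zero, and let $t_k(x)$ be the first maximizer of the bracket among the first $k$ of them. Apply (2) with $X'=X+t_k(X)e$. It states that the expectation of the bracket at $x=X$ and $t=t_k(X)$ is at most $\mathbb Eu(X)$. Monotone convergence gives

$$\mathbb EF_e(X)\le\mathbb Eu(X). \tag{11}$$

Now fix a vector $v=he$ with $h>0$. Apply Lemma A.1 on almost every line $x+\mathbb Re$, with $x\in e^\perp$ and $\omega=K_\kappa(x,e)h^\kappa$. Integrating over $e^\perp$ gives

$$-\mathbb Eu(X+v)+\mathbb Eu(X)+v^\top\mathbb E\nabla u(X)\le\mathbb EF_e(X)+36L\Lambda_\kappa(g)\|v\|^{2+2\kappa}.$$

Together with (11), this yields

$$-\mathbb Eu(X+v)+v^\top\mathbb E\nabla u(X)\le36L\Lambda_\kappa(g)\|v\|^{2+2\kappa}. \tag{12}$$

Inequality (12) also holds at $v=0$, by optimality. Average it over $v=\xi$. The linear term vanishes, and $-\mathbb Eu(X+\xi)$ is the predictive gain of $y$ over $\hat y^S$. Taking the supremum over $y$ proves (3).

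It remains to bound the moments of $\xi$ independently of the prior. Let $\bar\varepsilon$ be the average of the $T$ centered noise vectors. Expanding its fourth power gives $\mathbb E\|\bar\varepsilon\|^4\le3M^4/T^2$. Put $c=\mathbb E[\bar\varepsilon\mid\bar x]$ and $d=\bar\varepsilon-c$. Since $\theta+\bar\varepsilon$ is determined by the data, $d=-\xi$. Furthermore,

$$\|c+d\|^4-\|c\|^4-4\|c\|^2c^\top d\ \ge\ 6(c^\top d)^2+4(c^\top d)\|d\|^2+\|d\|^4\ \ge\ \tfrac13\|d\|^4,$$

where the first inequality is Cauchy–Schwarz and the second follows by completing the square. As $\mathbb E[d\mid\bar x]=0$, we conclude that

$$\mathbb E\|\xi\|^4\le3\,\mathbb E\|\bar\varepsilon\|^4\le\frac{9M^4}{T^2},\qquad \mathbb E\|\xi\|^{2+2\kappa}\le\Big(\frac{3M^2}T\Big)^{1+\kappa}. \tag{13}$$

The last inequality is Jensen's. Averaging (3) over the data gives (4). ∎

*Proof of Proposition 3.3.* The upper bound is (4). For the lower bound, take a point $z$ at which $\sqrt g$ has a nonzero derivative. Then $g(z)>0$. Use program (5) and the uniform prior on $\{0,h\}$, where $h=(T\mathcal I)^{-1/2}$. If $\rho$ is the posterior weight of $h$, the posterior variance is $V=\rho(1-\rho)h^2$, and $|\xi|\le h$.

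Expanding $G$ at $z$ gives $H(z)-G(z)=(1+o(1))g'(z)V/2$, uniformly in $\rho$. On $[z-h,z+h]$, the density of $H$ is $(1+o(1))g(z)$. The point $b=z-(H(z)-G(z))/g(z)$ lies in this interval for large $T$. Inserting it in (6) gives

$$\mathcal G(\bar x)\ge(1-o(1))\frac{(H(z)-G(z))^2}{g(z)}=(1-o(1))\big((\sqrt g)'(z)\big)^2V^2.$$

The Hellinger affinity of the two likelihoods satisfies

$$B=1-\tfrac12\int\big(\sqrt g(x-h)-\sqrt g(x)\big)^2dx\ge1-\frac{h^2\mathcal I}8=1-\frac1{8T}.$$

By Bayes' formula, $\mathbb E\sqrt{\rho(1-\rho)}=B^T/2\ge7/16$. Jensen's inequality then gives

$$\mathbb EV^2\ge(7/16)^4h^4\ge\frac1{28\,T^2\mathcal I^2}.$$

Since $\sqrt g$ is locally absolutely continuous, the supremum of $((\sqrt g)'(z))^2$ over the admissible points $z$ is $\Lambda_1(g)$, whether finite or infinite. The lower bound follows. ∎

*Proof of Proposition 3.6.* (i) Let $Z$ be standard normal in $\mathbb R^n$, and let $A=(I+\Sigma^{-1/2}\Xi\Sigma^{-1/2})^{1/2}$. The vectors $X=\hat\theta+\Sigma^{1/2}Z$ and $X'=\hat\theta+\Sigma^{1/2}AZ$ have the plug-in and predictive distributions. The function $k(z)=-f(\hat\theta+\Sigma^{1/2}z,\hat y^S)$ is convex and $L\sigma$-Lipschitz. By (2),

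$$\mathcal G(\bar x)\le\mathbb E\big[k(AZ)-k(Z)-\nabla k(Z)^\top(A-I)Z\big].$$

For fixed $k$, the right-hand side is convex in $A$. In an orthonormal eigenbasis, $A$ is diagonal with entries in $[1,s]$. It therefore suffices to bound this expression when $j$ entries equal $s$ and the others equal $1$. The case $j=0$ gives zero.

For $j\ge1$, integrate $k$ over the other $n-j$ coordinates of $Z$, and then average over the sphere of radius $r$ in $\mathbb R^j$. The resulting function $\bar k(r)$ is convex, nondecreasing and $L\sigma$-Lipschitz on $[0,\infty)$. Hence

$$\bar k(r)=\bar k(0)+\int_{[0,\infty)}(r-z)_+\,\nu(dz)$$

for a measure $\nu$ of mass at most $L\sigma$. Let $R_j$ be the norm of the $j$ selected coordinates of $Z$, and let $\chi(t)=\mathbb E\bar k(tR_j)$. By dominated convergence, the expression to be bounded equals

$$\chi(s)-\chi(1)-(s-1)\chi'(1)=\int\mathbb E\big[(sR_j-z)_+\mathbf 1\{R_j\le z\}\big]\,\nu(dz).$$

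Write $R_j=UR$, where $U\in(0,1]$ is independent of $R=\|Z\|$. Conditionally on $U$, the inner expectation is at most $U\gamma_n(s)$. This proves (i).

(ii) The stated program is $L$-concave. Put $r=r^*$ and $p=\mathbb P(R>r)$. Under $N(\hat\theta,t^2\sigma^2I)$, the expected cost is symmetric in $u$ about $\hat\theta$. It is also strictly convex in $u$, because the normal density is positive and $(\|\cdot\|-v)_+$ is not affine on any full line. The unique optimal decision is thus $u=\hat\theta$ together with the quantile $v=t\sigma r$. Comparing $t=1$ with $t=s$ gives

$$\frac{\mathcal G(\bar x)}{L\sigma}=\mathbb E(sR-r)_++pr-\mathbb E(sR-sr)_+-psr=\mathbb E\big[(sR-r)_+\mathbf 1\{R\le r\}\big]=\gamma_n(s).$$

(iii) The random variable in (7) is at most $(s-1)R$, so $\gamma_n(s)\le\zeta$. Let $p_n$ be the density of $R$ and $m_n=\max_uu^2p_n(u)$. Then

$$\gamma_n(s)\le m_n\sup_{r>0}\int_{r/s}^r\frac{su-r}{u^2}\,du=m_n(s\ln s-s+1)\le\frac{m_n}2(s-1)^2.$$

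The value $m_1=4/(\mathrm e\sqrt{2\pi})$ gives the bound on $\gamma_1$. In general, $u^2p_n(u)=np_{n+2}(u)$. To the right of its mode, $p_{n+2}$ satisfies $(\ln p_{n+2})''\ge-2$. Its maximum is therefore at most $1/\int_0^\infty \mathrm e^{-t^2}dt=2/\sqrt\pi$, and so $\gamma_n(s)\le\zeta^2$.

For the lower bound, let $\mu\le\sqrt{3n}$ be the mean of $p_{n+2}$. Its variance is at most one, by the Gaussian Poincaré inequality applied to the norm. Chebyshev's inequality gives

$$\mathbb E\big[R^2\mathbf 1\{|R-\mu|\le\sqrt3\}\big]\ge 2n/3.$$

Integrate the expectation in (7) over $r\in[(\mu-\sqrt3)_+,\ s(\mu+\sqrt3)]$, an interval of length at most $2\sqrt3(1+\zeta)$. Since $\int_R^{sR}(sR-r)\,dr=(s-1)^2R^2/2$, the result is at least $\zeta^2/3$. Hence

$$\gamma_n(s)\ge\frac{\zeta^2}{6\sqrt3\,(1+\zeta)}\ge\frac1{22}\min\{\zeta,\zeta^2\}.\qquad∎$$

## REFERENCES

[1] M. Albert, M. Biggs, N. Chen, and G. Wang. Post-estimation adjustments in data-driven decision-making with applications in pricing. Preprint, 2025.

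[2] A. Basu, T. Nguyen, and A. Sun. Admissibility of solution estimators for stochastic optimization. arXiv:1901.06976, 2019.

[3] J. Birge and F. Louveaux. *Introduction to Stochastic Programming*. Springer, 2011.

[4] G. Carlier and C. Jimenez. On Monge's problem for Bregman-like cost functions. *Journal of Convex Analysis*, 14:647–655, 2007.

[5] H.-B. Chen and J. Niles-Weed. Asymptotics of smoothed Wasserstein distances. *Potential Analysis*, 56:571–595, 2022.

[6] D. Davarnia, B. Kocuk, and G. Cornuéjols. Bayesian solution estimators in stochastic optimization. Preprint. Revised as Computational aspects of Bayesian solution estimators in stochastic optimization, *INFORMS Journal on Optimization*, 2(4):256–272, 2020.

[7] W. Ehm, T. Gneiting, A. Jordan, and F. Krüger. Of quantiles and expectiles: consistent scoring functions, Choquet representations and forecast rankings. *Journal of the Royal Statistical Society, Series B*, 78:505–562, 2016.

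[8] A. N. Elmachtoub, H. Lam, H. Zhang, and Y. Zhao. Estimate-then-optimize versus integrated-estimation-optimization versus sample average approximation: a stochastic dominance perspective. arXiv:2304.06833, 2023.

[9] G. He, D. Yang, and W. Zhang. Post-experiment decisions: the dual adjustments for rollout and downstream optimizations. arXiv:2603.10511, 2026.

[10] L. Le Cam. Convergence of estimates under dimensionality restrictions. *Annals of Statistics*, 1:38–53, 1973.

[11] L. H. Liyanage and J. G. Shanthikumar. A practical inventory control policy using operational statistics. *Operations Research Letters*, 33:341–348, 2005.

[12] N. Peyrousset and B. Tran. Stability of two-stage stochastic programs under problem-dependent costs. arXiv:2603.08087, 2026.

[13] S. Plummer. Decision-sufficient posterior approximation. arXiv:2610.11038, 2026.

[14] W. Römisch. Stability of stochastic programming problems. In *Stochastic Programming, Handbooks in Operations Research and Management Science*, volume 10, pages 483–554. Elsevier, 2003.

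[15] R. Schultz. Strong convexity in stochastic programs with complete recourse. *Journal of Computational and Applied Mathematics*, 56:3–22, 1994.
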